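# The Cost of Proving Expected Sensitivity One Coin at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Expected sensitivity* bounds the average distance between the outputs of two suitably coupled runs of a probabilistic program. The logic 𝔼pRHL of Barthe, Espitau, Grégoire, Hsu and Strub builds such couplings step by step, treating a draw from a large distribution as a single step. We show that breaking these draws into smaller ones can be exponentially expensive, however the program is written.

We consider exact implementations that use dice with at most $K$ faces and $r$ random bits on average. For every such implementation of the uniform distribution on $n$ points, a *stepwise coupling*, synchronous or not, follows a random permutation with probability $O(\sqrt{Kr/n})$. The same argument yields three limits on sensitivity proofs by stepwise couplings.

First, consider mapping a $d$-bit string to a uniformly random different string. Coming within a factor $2$ of the true sensitivity takes $O(d)$ coin flips, any fixed factor strictly between $1$ and $2$ takes $2^{\Theta(d)}$ flips, and coins never attain factor $1$. Second, drawing from a multiset of $k$ strings of length $\lceil 24\ln k\rceil$ loses a factor $\Omega(\log k)$ when $Kr\le k^{1-\Omega(1)}$, and this order is optimal. Third, on the star of degree $\Delta$ with $Kr=o(\Delta)$, one-step Hamming contraction of the Glauber dynamics fails for $2\Delta$ to $(3-\varepsilon)\Delta$ colors, and the constant $3$ is sharp.

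## 1 Introduction

A probabilistic function $g:A\to\mathbb D(B)$ is *expected $\lambda$-sensitive*, for distances $\mathfrak d_A$ and $\mathfrak d_B$, if any two inputs $a,a'$ admit a coupling $(X,X')$ of $g(a)$ and $g(a')$ with
$$\mathbb E[\mathfrak d_B(X,X')]\le\lambda\cdot\mathfrak d_A(a,a').\tag{1}$$
Barthe et al. [2018] designed the relational logic 𝔼pRHL to derive such bounds, and used it to verify stability and mixing results.

Two of its rules supply the couplings. The rule [Rand] couples two uniform samples along any bijection, and [Mult-Max] couples two multinomial samples maximally. Both treat the sample as atomic, whereas a machine assembles it from bits or words. A natural improvement would be to implement the samplers and derive the two rules, carrying the verified bounds down to the code that runs. We determine limits on this project.

### 1.1 Stepwise Couplings

A compositional proof decides how to couple the next random choices before it sees the later ones. We call the resulting couplings *stepwise*. They may depend on both inputs and on the entire past, and they may pause one run while the other advances.

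It is known that such couplings can be suboptimal for a particular program [Kumar and Ramesh 2001; Aguirre et al. 2021]. That leaves the option of writing a different program. Our lower bounds quantify over *all exact implementations* of a function. They depend only on the size $K$ of the largest die and the expected number $r$ of random bits, and deterministic computation is free.

### 1.2 Applications

*Uniform sampling.* A uniform element of an $n$-element set can be generated with $\log_2 n+O(1)$ coin flips [Knuth and Yao 1976]. Supporting every bijection of [Rand], even with success probability $1/2$, requires $Kr=\Omega(n)$.

*Population dynamics.* For multinomials with $m$ outcomes, the factor $1$ in [Mult-Max] degrades to $2-o(1)$ whenever $Kr=o(m)$. When outcomes are genomes compared by Hamming distance, the loss can be proportional to the genome length.

*Graph coloring.* Barthe et al. verify that a Glauber step contracts Hamming distance with more than $2\Delta$ colors. Already on a star, retaining this bound with $(3-\varepsilon)\Delta$ colors requires $Kr=\Omega(\varepsilon^4\Delta)$.

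### 1.3 Outline and Core Contributions

We begin with a small example (§2). Our contributions are the following.

- A model of implementations and stepwise couplings that covers 𝔼pRHL derivations, once a missing side condition is added to [SeqCase] (§3).
- An inequality showing that stepwise couplings of cheap samplers cannot follow a random relation (§4).
- An exponential lower bound on coin flips for an explicit function, with a sharp threshold at factor $2$ (§5).
- Lower bounds for the sampling steps of population dynamics (§6) and of the Glauber dynamics (§7), with samplers that match the loss in sensitivity.

The upper bounds assert that stepwise couplings exist. Some use unbounded loops, so we do not claim 𝔼pRHL derivations for them. Related work and open questions appear in §8 and §9.

## 2 Sampling a Different Element

Write $[n]=\{0,\dots,n-1\}$, and let $\mathsf{other}_n(a)$ be the uniform distribution on $[n]\setminus\{a\}$. Distinct inputs, and distinct outputs, are at distance $1$. A single die suffices:

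```
x ←$ [n-1];
if x = a then x ← n-1;
return x
```

For inputs $a\ne b$, apply [Rand] with the transposition of $a$ and $b$, or with the identity if one input is $n-1$. The outputs then differ with probability $1/(n-1)$. This is the total variation distance, so it is the true sensitivity.

With coins, we would instead draw $\lceil\log_2 n\rceil$ bits repeatedly until they encode an element of $[n]\setminus\{a\}$. If both runs receive the same bits, they can differ only when the first value in $[n]$ is $a$ or $b$. This gives the bound $2/n$, about twice the truth.

To do better, the left run must tend to return $b$ when the right run returns $a$. Suppose that some implementation allowed this for all pairs, and chain the couplings along random inputs $a_0,a_1,\dots,a_\ell$. Each link slides one output into the vacant position, as in a sliding-tile puzzle. The composite then couples two fixed samplers along a long random sequence of moves. We will show that cheap samplers do not have this much freedom.

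## 3 Stepwise Sensitivity

### 3.1 Mathematical preliminaries

We write $\log$ for the binary logarithm, and use the standard estimate
$$n(n-1)\cdots(n-s+1)\ge(n/e)^s\qquad(0\le s\le n).\tag{2}$$

**Definition 3.1.** For $K\ge2$, a *$K$-sampler* is a rooted, possibly infinite tree with labelled leaves, in which every internal node has between $2$ and $K$ children. We require that the walk from the root, moving each time to a uniformly random child, almost surely reaches a leaf $U$. The *output* $X$ is the label of $U$. The *cost* is $\mathbb E[\log(1/w(U))]$, where $w(u)$ is the probability of reaching $u$.

A *$(K,r)$-implementation* of $g$, with $r\ge1$, is a family $(T_a)_{a\in A}$ of $K$-samplers of cost at most $r$, where $T_a$ has output distribution $g(a)$.

Thus a $j$-sided die is charged $\log j$ bits. The trees $T_a$ may be unrelated to one another.

The model also covers biased coins. To sample $\mathbf{Bern}(p)$, reveal binary digits of a uniform real until its comparison with $p$ is decided. This takes at most two fair flips on average.

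### 3.2 Stepwise couplings

**Definition 3.2.** A *strategy* for two samplers maintains one node in each, starting from the roots. In each round it announces one of three moves:

- advance the left node to a uniform child;
- advance the right node to a uniform child;
- advance both, according to any chosen coupling of the two uniform distributions.

The move is then executed with fresh randomness. Announcements may depend on the history and on private randomness. Leaves cannot be advanced, and play ends when both nodes are leaves. The law of the final pair $(U,U')$ is a *stepwise coupling*.

An implementation is *stepwise $\lambda$-sensitive* if, for all inputs $a,a'$, some stepwise coupling of $T_a$ and $T_{a'}$ satisfies (1).

Given the history at any round, each side continues as the ordinary random walk from its current node. In particular, play ends almost surely. Stepwise couplings are closed under mixtures and under exchanging the two sides. They also compose.

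**Proposition 3.3 (Gluing).** *Suppose that $(U,U')$ and $(U',U'')$ are stepwise couplings, and that $U$ and $U''$ are independent given $U'$. Then $(U,U'')$ is a stepwise coupling.*

*Proof.* Run both strategies against a single random walk in the middle tree, keeping all their other randomness independent. In a joint move, draw the outer child from the announced coupling conditioned on the middle child. Each play has the correct law, and the two plays are independent given the middle walk.

Schedule the plays as follows. Run each one until it announces a move that advances the middle node, or ends. Then reveal the next middle child, execute both pending moves, and repeat.

Whenever an outer node advances, its child is uniform given the past. Each stage is therefore a legal move for the outer trees, or moves neither of them. The middle walk serves as private randomness. ∎

### 3.3 Stepwise couplings from derivations

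One rule of 𝔼pRHL needs care. The rule [SeqCase] averages the distance transformers $f_i$ of its cases, and as printed it is unsound. Let the first command flip a fair bit $b$, with post-distance $2b_\triangleleft$ and constant transformer $1$. Let the second command be $\mathsf{skip}$, with transformer $\mathrm{id}$ when $b=1$ and $0$ when $b=0$. The rule concludes that $\mathbb E[2b]\le1/2$, but this expectation is $1$.

We therefore admit [SeqCase] only when the $f_i$ have a common slope, or the first commands do not modify the intermediate distance. Its uses for the convex gradient method and the Glauber dynamics meet the second condition.

**Proposition 3.4.** *Consider programs that sample only from Bernoulli distributions and from $[j]$ with $j\le K$. Allow the rules in the main text of Barthe et al. [2018], including [Trans], with [SeqCase] restricted as above. Also allow one-sided rules for assignments, samplings and conditionals, and arbitrary couplings of two Bernoulli samples. Then, on inputs satisfying the pre-condition, every derivable judgment is witnessed by a stepwise coupling of the execution trees.*

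The proof is an induction on derivations, given in Appendix A. Our remaining results concern stepwise couplings directly and do not depend on the choice of rules.

## 4 Following a Random Relation

### 4.1 The main inequality

**Definition 4.1.** A random relation $R\subseteq B\times B$ is *$\rho$-spread* if $\Pr[S\subseteq R]\le\rho^{|S|}$ for every $S\subseteq B\times B$.

**Theorem 4.2.** *Let $B$ be finite. Let $T,T'$ be $K$-samplers of cost at most $r$, where $r\ge1$, with labels in $B\cup\{\bot\}$. Assume that each sampler outputs each element of $B$ with probability at most $\rho$. Let $R$ be $\rho$-spread, and suppose that, conditionally on each value of $R$, the pair $(U,U')$ is a stepwise coupling of $T$ and $T'$. Then*
$$\Pr[(X,X')\in R]\le24\sqrt{Kr\rho}.$$

The idea is that each run passes through a shortlist of likely outputs before settling on one. The coupling can only hit pairs of $R$ that lie on both shortlists. Since a shortlist is described by about $r$ bits, it cannot be closely fitted to $R$.

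*Proof.* We may assume $Kr\rho<1$. Put
$$\theta=\sqrt{\rho/(Kr)}\in[\rho,1],\qquad\Theta=\{2^i\theta:0\le i\le\lfloor\log K\rfloor\}.$$
Let $p_v(x)$ be the probability that the walk in $T$ from node $v$ outputs $x$. For a leaf $u$ and $t>0$, define
$$H_t(u)=\{x\in B: p_v(x)\ge t\text{ for some node }v\text{ on the path from the root to }u\}.$$
Define $p'$, $w'$ and $H'_t$ in the same way for $T'$.

*Step 1: shortlists are small.* Along the walk, $p_v(x)$ is a non-negative martingale. Started at $v$, it is ever at least $t$ with probability at most $p_v(x)/t$. Summing over $x$, the expected number of elements that reach $t$ at or after any given node is at most $1/t$.

Let $\tau_x$ be the time at which $x$ first reaches $t$. Conditioning at $\tau_x$ gives
$$\mathbb E|H_t(U)|^2\le2\,\mathbb E\sum_{x\in H_t(U)}\#\{y\in H_t(U):\tau_y\ge\tau_x\}\le\frac2{t^2}.\tag{3}$$

*Step 2: success requires both shortlists.* Fix $R$, a strategy realizing the coupling, and $x,y\in B$. Let $\tau$ be the first round by which $p(x)$ and $p'(y)$ have each reached $\theta$. If $X=x$ and $X'=y$, then $\tau$ is finite.

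When $\tau$ is finite, let $M$ be the smaller of the two values at round $\tau$. Given the history up to $\tau$, the event $\{X=x,X'=y\}$ has probability at most $M$.

One of the two values reaches $\theta$ for the first time at round $\tau$. Values start at most $\theta$, and one move multiplies them by at most $K$. Hence $M\le K\theta$.

Let $t$ be the largest element of $\Theta$ not exceeding $M$, or $t=\theta$ if there is none. Then $M\le2t$, $x\in H_t(U)$ and $y\in H'_t(U')$. Consequently,
$$\Pr[X=x,X'=y\mid R]\le\sum_{t\in\Theta}2t\,\Pr[x\in H_t(U),\,y\in H'_t(U')\mid R].$$
Set $Z_t(u,u')=|R\cap(H_t(u)\times H'_t(u'))|$. Summing over $(x,y)\in R$ and averaging over $R$ gives
$$\Pr[(X,X')\in R]\le\sum_{t\in\Theta}2t\,\mathbb E[Z_t(U,U')].\tag{4}$$

*Step 3: shortlists contain few pairs of $R$.* Let $N_t(u,u')=|H_t(u)|\,|H'_t(u')|$. For fixed leaves, $2^{Z_t}$ counts the subsets of $H_t(u)\times H'_t(u')$ contained in $R$. Since $R$ is spread,
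$$\mathbb E[2^{Z_t(u,u')}]\le(1+\rho)^{N_t(u,u')}\le2^{2\rho N_t(u,u')}.$$
The random variable
$$W=\sum_{u,u'}w(u)\,w'(u')\,2^{Z_t(u,u')-2\rho N_t(u,u')}$$
therefore has mean at most $1$, and $\mathbb E[\log W]\le0$ by Jensen's inequality. Each term of the sum is at most $W$, so for all leaves simultaneously,
$$Z_t(u,u')\le\log\frac1{w(u)}+\log\frac1{w'(u')}+2\rho N_t(u,u')+\log W.$$
Substitute $(U,U')$ and take expectations. By (3) and Cauchy–Schwarz,
$$\mathbb E[Z_t(U,U')]\le2r+4\rho/t^2.$$
The right side of (4) is thus at most
$$\sum_{t\in\Theta}\Big(4tr+\frac{8\rho}t\Big)\le8K\theta r+\frac{16\rho}\theta=24\sqrt{Kr\rho}.\qquad∎$$

### 4.2 The rule [Rand]

Let $T$ sample uniformly from $[n]$, and let $\pi$ be a permutation of $[n]$. Write $\mathrm{succ}_T(\pi)$ for the supremum of $\Pr[X'=\pi(X)]$ over stepwise couplings of $T$ with itself. The rule [Rand] demands success probability $1$.

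**Theorem 4.3.** *Let $\pi$ be a uniformly random permutation of $[n]$, with $n\ge2$.*

1. *Every uniform $K$-sampler $T$ of cost at most $r$ has $\mathbb E[\mathrm{succ}_T(\pi)]\le40\sqrt{Kr/n}$.*
2. *If $n$ and $K\le n/2$ are powers of two, some uniform $K$-sampler $T$ of cost $\log n$ has $\mathbb E[\mathrm{succ}_T(\pi)]\ge\frac16\sqrt{K/n}$.*

*Proof.* By (2), the graph of $\pi$ is $(e/n)$-spread. Theorem 4.2 gives the first part. The sampler for the second part is in Appendix B.1. ∎

With coins alone, no budget suffices for exact success.

**Proposition 4.4.** *Let $T$ be a $2$-sampler, and let $\pi$ be a permutation with $\pi^3=\mathrm{id}$. If a stepwise coupling of $T$ with itself has $X'=\pi(X)$ almost surely, then $\pi$ fixes every label of $T$.*

*Proof.* Write $S\equiv S'$ if some stepwise coupling makes the outputs of $S$ and $S'$ equal almost surely. This is an equivalence relation by Proposition 3.3, and it is preserved when both trees are relabelled by $\pi$. The hypothesis says $\pi T\equiv T$.

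Suppose the root has subtrees $T_0,T_1$. We show that $\pi T_i\equiv T_i$ for both $i$. Fix a first move after which the strategy succeeds almost surely.

- If it advances one side, then $T_i\equiv T$ for both $i$, and the claim follows.
- If it advances both sides and can choose equal bits, then both $(0,0)$ and $(1,1)$ have positive probability. The claim is immediate.
- Otherwise $\pi T_0\equiv T_1$ and $\pi T_1\equiv T_0$. Then $\pi^2T_i\equiv T_i$, so $\pi T_i=\pi^4T_i\equiv T_i$.

By induction on depth, $\pi S\equiv S$ for every subtree $S$, including every leaf. ∎

Approximate success is possible at a cost polynomial in $n$. Appendix B.2 obtains it by shuffling.

**Proposition 4.5.** *For $n\ge2$ and $0<\beta\le1/2$, there is a uniform $2$-sampler on $[n]$ of cost $O(n^2\log n\log(1/\beta))$ with the following property. For every permutation $\pi$ that moves $j$ points, some stepwise coupling has $\Pr[X'\ne\pi(X)]\le\beta j/n$.*

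## 5 Sampling a Different Element, Revisited

Theorem 4.3 concerns one fixed sampler. An implementation of $\mathsf{other}_n$ may use a different tree for every input, so we now make the chaining argument of §2 precise. The extra output $\bot$ is needed in §7.

**Lemma 5.1.** *Let $0<\varepsilon\le1$ and $\frac1{4n}\le q\le\frac1{n-1}$. For each $a\in[n]$, let $T_a$ be a $K$-sampler of cost at most $r$, where $r\ge1$. Assume that it outputs each element of $[n]\setminus\{a\}$ with probability $q$, and $\bot$ otherwise. Suppose that for all $a\ne b$, some stepwise coupling $\mu_{ab}$ of $T_a$ and $T_b$ has $\Pr[X\ne X']\le(2-\varepsilon)q$. Then*
$$Kr\ge10^{-8}\,\varepsilon^4n.$$

*Proof.* We may assume $\varepsilon n\ge48$, since otherwise the bound is trivial. Under $\mu_{ab}$, the events $X=b$ and $X'=a$ each have probability $q$, and each forces $X\ne X'$. Hence
$$\Pr_{\mu_{ab}}[X=b,\ X'=a]\ge\varepsilon q.\tag{5}$$

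Let $\ell=\lfloor\varepsilon n/8\rfloor$, and choose distinct $a_0,\dots,a_\ell$ uniformly at random. Given these, draw leaves $U_0,\dots,U_\ell$ as a Markov chain with $(U_{j-1},U_j)\sim\mu_{a_{j-1}a_j}$. Let $X_j$ be the output at $U_j$, and define the *jump* and *slide* events
$$J_j=\{X_{j-1}\ne X_j\},\qquad S_j=\{X_{j-1}=a_j,\ X_j=a_{j-1}\}\subseteq J_j.$$

We claim that for $i\ne j$,
$$\Pr[J_i\cap S_j]\le\frac{\Pr[J_i]}{n-\ell}\le\frac{4q}n.\tag{6}$$
For $i<j$, condition on the inputs and leaves with indices below $j$. These determine $J_i$ and $X_{j-1}$, while $a_j$ remains uniform on at least $n-\ell$ values. The event $S_j$ requires $a_j=X_{j-1}$, which gives (6).

For $i>j$, condition on the inputs and leaves with indices at least $j$. Given all inputs, the law of these leaves depends only on $a_j,\dots,a_\ell$. So $a_{j-1}$ remains uniform on at least $n-\ell$ values, and $S_j$ requires $a_{j-1}=X_j$. This again gives (6).

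By (5) and (6), the event that $S_j$ occurs and is the only jump has probability at least $\varepsilon q-4q\ell/n\ge\varepsilon q/2$. These events are disjoint for different $j$. Let
$$R=\{(a_j,a_{j-1}):2\le j\le\ell-1\}.$$
Since $\ell-2\ge\varepsilon n/16$,
$$\Pr[(X_0,X_\ell)\in R]\ge(\ell-2)\frac{\varepsilon q}2\ge\frac{\varepsilon^2}{128}.$$

For the upper bound, condition on $a_0$ and $a_\ell$, which fixes the two end samplers. Given $R$ as well, $(U_0,U_\ell)$ is a mixture of stepwise couplings by Proposition 3.3, and hence is stepwise.

The sequence $a_1,\dots,a_{\ell-1}$ begins a uniform ordering of the other $n-2$ points. Any $s$ prescribed ordered adjacencies are either inconsistent or hold in exactly $(n-2-s)!$ orderings. By (2), $R$ is spread with parameter $e/(n-2)\le3/n$. Also $q\le3/n$.

Theorem 4.2 now gives $\varepsilon^2/128\le24\sqrt{3Kr/n}$, which implies the lemma. ∎

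**Theorem 5.2.** *Let $n\ge4$, $q=1/(n-1)$ and $0<\varepsilon\le1$. The function $\mathsf{other}_n$ is expected $q$-sensitive, and the following hold.*

1. *Some $(2,O(\log n))$-implementation is stepwise $2q$-sensitive.*
2. *Every stepwise $(2-\varepsilon)q$-sensitive $(K,r)$-implementation has $Kr=\Omega(\varepsilon^4n)$.*
3. *Some $(2,O(n^2\log n\log(2/\varepsilon)))$-implementation is stepwise $(1+\varepsilon)q$-sensitive.*
4. *No implementation with $K=2$ is stepwise $q$-sensitive.*

*Proof.* Part 1 was shown in §2, and part 2 is Lemma 5.1.

For part 3, replace the die in §2 by the sampler of Proposition 4.5, with $\beta=\varepsilon/2$. The required permutation moves at most two points, so the additional error is at most $\varepsilon q$.

For part 4, disagreement probability at most $q$ gives (5) with $\varepsilon=1$. This forces $X'=\pi^{ab}(X)$ almost surely, where $\pi^{ab}$ transposes $a$ and $b$. Gluing along the inputs $0,1,2,3,0$ then couples $T_0$ with itself along the cycle $1\mapsto3\mapsto2\mapsto1$. This contradicts Proposition 4.4. ∎

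For $n=2^d$, inputs and outputs have $d$ bits. A coin-flipping program for $\mathsf{other}_n$ with a stepwise proof of any fixed factor below $2$ therefore needs exponential expected time on some input. This holds even if its coins have arbitrary biases.

## 6 Population Dynamics

### 6.1 The rule [Mult-Max]

For $m\ge2$, let $\mathsf{mult}_m$ map a probability vector $p\in\mathbb R^m$ to the $i$th unit vector with probability $p_i$. Use the $\ell_1$ distance on both sides. The rule [Mult-Max] states that this function is expected $1$-sensitive.

**Theorem 6.1.** *Let $0<\varepsilon\le1$. Every stepwise $(2-\varepsilon)$-sensitive $(K,r)$-implementation of $\mathsf{mult}_m$ has $Kr=\Omega(\varepsilon^4m)$. Some $(2,O(\varepsilon^{-1}\log m))$-implementation is stepwise $(2+\varepsilon)$-sensitive.*

*Proof.* The uniform distributions on the sets $[m]\setminus\{a\}$ are at mutual distance $2/(m-1)$, and distinct outputs are at distance $2$. So Lemma 5.1 gives the lower bound. The sampler is in Appendix B.3. ∎

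### 6.2 An unbounded loss

The loss can be much larger when outcomes carry a metric of their own. Let $d=\lceil24\ln k\rceil$. A *population* is a multiset of $k$ genomes in $\{0,1\}^d$. The distance between two populations is the least number of single-bit mutations that turn one into the other.

Let $\mathsf{pick}_k$ return a uniform member of the population, and compare outputs by Hamming distance $|x-y|$. Coupling along an optimal matching shows that $\mathsf{pick}_k$ is expected $(1/k)$-sensitive.

**Theorem 6.2.** *For each $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds for all large $k$. If a $(K,r)$-implementation of $\mathsf{pick}_k$ with $Kr\le k^{1-\eta}$ is stepwise $(\alpha/k)$-sensitive, then $\alpha\ge c_\eta d$. Conversely, some $(2,O(d))$-implementation is stepwise $(3d/k)$-sensitive.*

*Proof.* For the converse, apply Theorem 6.1 with $\varepsilon=1$ to the frequency vector of the population. Populations at distance $1$ then give different outputs with probability at most $3/k$, and any two outputs are within distance $d$. Gluing extends the bound to all pairs.

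For the lower bound, we may assume $1\le\alpha\le d/34$. We let all genomes mutate at random, and bound from both sides the probability that the output stays with one individual.

*A reversible chain.* Fix witnesses $\mu_{S,S'}$ for all pairs of populations. Choose them so that $\mu_{S',S}$ is the mirror image of $\mu_{S,S'}$, and $\mu_{S,S}$ is the identity coupling.

Let $z^0=(z^0_1,\dots,z^0_k)$ be a list of independent uniform genomes. Obtain $z^{t+1}$ from $z^t$ by flipping each bit independently with probability $1/d$, and let $S_t$ be the multiset of $z^t$. Draw a leaf $U_0$ of $T_{S_0}$, and draw $U_{t+1}$ from $\mu_{S_t,S_{t+1}}$ conditioned on $U_t$. Then $(z^t,U_t)$ is a stationary, reversible Markov chain. Let $X_t$ be the output at $U_t$.

*Staying for one step.* Call a list *separated* if its genomes are pairwise at distance at least $d/4$. Call step $t$ *good* if $z^t$ and $z^{t+1}$ are separated, and $X_t=z^t_i$ and $X_{t+1}=z^{t+1}_i$ for the same index $i$.

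By Hoeffding's inequality, one of the two lists fails to be separated with probability at most $k^2e^{-d/8}\le e^{-d/24}\le9/d$. If both are separated, $X_t=z_i^t$, and the step is not good, then
$$d/4\le|z^{t+1}_i-z^t_i|+|X_t-X_{t+1}|.$$
The mutations are independent of $(z^t,U_t)$, so the first term has mean $1$. There are $k$ mutations on average, so the second has mean at most $\alpha$. By Markov's inequality, a step fails to be good with probability at most $(13+4\alpha)/d\le17\alpha/d$.

*Staying for many steps.* Let $Q$ be the transition operator restricted to good steps. Goodness is symmetric in time, so $Q$ is self-adjoint on $L^2$ of the stationary law.

Choose an even integer $C$ with $\kappa=e^{-2C}\le\eta/300$, and put $\ell=Cd$. Since $\ell$ is even, the spectral theorem and Jensen's inequality give
$$\Pr[\text{the first }\ell\text{ steps are good}]=\langle1,Q^\ell1\rangle\ge\langle1,Q1\rangle^\ell\ge\Big(1-\frac{17\alpha}d\Big)^\ell\ge e^{-34C\alpha}.\tag{7}$$
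On this event, $S_0$ and $S_\ell$ have no repeated genomes, and $(X_0,X_\ell)$ belongs to
$$R=\{(z^0_i,z^\ell_i):1\le i\le k\}.$$

*The relation is spread.* Let $P(x,y)$ be the $\ell$-step transition probability of one genome. Since $(1-2/d)^\ell\le\kappa$, any two of its values have ratio at most
$$\Big(\frac{1+\kappa}{1-\kappa}\Big)^d\le e^{3\kappa d}\le k^{\eta/4},$$
where we used $d\le25\ln k$.

Condition on values of $S_0$ and $S_\ell$ without repetitions. Then $R$ is a bijection $S_0\to S_\ell$, with probability proportional to $\prod_xP(x,R(x))$. Exchanging two images changes this weight by a factor of at most $k^{\eta/2}$. So, given any $s$ pairs of $R$, a further prescribed pair has probability at most $k^{\eta/2}/(k-s)$. By (2), $R$ is $\rho$-spread with $\rho=ek^{\eta/2-1}\ge1/k$.

Given $S_0$, $S_\ell$ and $R$, the pair $(U_0,U_\ell)$ is stepwise, by gluing and mixing. Theorem 4.2 and (7) yield
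$$e^{-34C\alpha}\le24\sqrt{Kr\rho}\le40\,k^{-\eta/4}.$$
Hence $\alpha\ge(\frac\eta4\ln k-\ln40)/(34C)$, as required. ∎

## 7 Path Coupling for Graph Colorings

On a graph with $N$ vertices and $k$ colors, a *Glauber step* draws a uniform vertex and a uniform color. It applies the color unless a neighbor already has it.

Let $\Delta$ be the maximum degree. Following Jerrum [1995] and Bubley and Dyer [1997], Barthe et al. verify that this step is expected $\big(1-\frac{k-2\Delta}{Nk}\big)$-sensitive for Hamming distance. Their proof uses [Rand] to transpose two colors.

**Theorem 7.1.** *Let $0<\varepsilon\le1$ and $2\Delta\le k\le(3-\varepsilon)\Delta$. If a $(K,r)$-implementation of the Glauber step on the star with $\Delta$ leaves is stepwise $1$-sensitive for Hamming distance, then $Kr=\Omega(\varepsilon^4\Delta)$.*

*For $k>3\Delta$, on every graph of maximum degree $\Delta$, some $(2,O(\log(Nk)))$-implementation is stepwise $\big(1-\frac{k-3\Delta}{Nk}\big)$-sensitive.*

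*Proof.* Give the leaves of the star distinct colors, and identify the remaining $n=k-\Delta$ colors with $[n]$. For $a\in[n]$, let $\sigma_a$ be the proper coloring with center $a$. Any two of these colorings are at distance $1$.

After one step, let $Y$ be the color from $[n]$ that appears on a leaf, or $\bot$ if there is none. Starting from $\sigma_a$, it takes each value in $[n]\setminus\{a\}$ with probability $q=\Delta/(Nk)$, and never takes the value $a$. Here $N=\Delta+1$, so $1/4\le qn\le1$.

Consider any coupling of the steps from $\sigma_a$ and $\sigma_b$. For each $c\in[n]$, at least one run gives its center the color $c$ with probability only $1/(Nk)$. So the centers agree with probability at most $n/(Nk)$. If $Y\ne Y'$, then some leaf disagrees.

An expected distance of at most $1$ therefore implies
$$\Pr[Y\ne Y']\le\frac n{Nk}=\frac n\Delta\,q\le(2-\varepsilon)q.$$
Relabel the outputs of the samplers by $Y$ and apply Lemma 5.1. (If $n=1$, the claimed bound is trivial.)

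For the second statement, draw the vertex and the color by rejection sampling, and give both runs the same bits. For colorings that differ at one vertex, at least $k-\Delta$ proposals remove the difference and at most $2\Delta$ create a new one. Gluing extends the bound to all pairs. ∎

This theorem limits the one-step proof with Hamming distance. It makes no claim about other distances or about the mixing time.

## 8 Related Work

The closest lower bounds concern *correlated sampling*, where all inputs share one random seed. Broder [1997], Kleinberg and Tardos [2002] and Holenstein [2007] achieve disagreement at most twice the total variation distance. Bavarian et al. [2020] prove this optimal, and obtain the bound $2/n$ for precisely the family $\mathsf{other}_n$. For transportation distances, Charikar [2002] connects shared-seed sampling with $L_1$ embeddings, and Khot and Naor [2006] prove distortion $\Omega(d)$ over the $d$-cube.

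These results do not constrain a relational logic, which may choose a new coupling for each pair of inputs. Indeed, Theorem 5.2(3) beats the factor $2$. Our results show that both barriers return, for this wider class of couplings, when randomness is limited.

Restrictions on look-ahead have mostly been studied for fixed processes. Kumar and Ramesh [2001] show that Markovian couplings cannot establish rapid mixing of the Jerrum–Sinclair chain. Aguirre et al. [2021] give a program on which compositional bounds exceed the Kantorovich distance.

Synchronous stepwise couplings, and their gluing property, underlie Vershik's iterated Kantorovich metric [Vershik 2017] and the nested distance [Pflug and Pichler 2012]. Ben Daniel [2026] proves that the corresponding distance problem for two given coin-flipping programs is PSPACE-complete. We know of no earlier lower bound on the randomness needed by every implementation that admits good stepwise couplings.

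Relatively complete logics exist [Avanzini et al. 2025; Sun et al. 2027]. They can establish a coupling through inequalities between expectations, without constructing it step by step. Such arguments fall outside our model, as do transformations that merge or reorder samplings. Our bounds show that some device beyond stepwise coupling is necessary for efficient bit-level code.

Several ingredients of our proofs are borrowed.

- The notion of spread is that used by Frankston et al. [2021], and Step 3 of Theorem 4.2 is the usual union bound weighted by description length.
- For binary trees in which each label occurs once, a square-root bound is familiar from maximum agreement subtrees [Bryant et al. 2003]. The shortlists let us handle arbitrarily repeated labels.
- The spectral inequality in (7) and the $3\Delta$ calculation are classical.
- Appendix B.2 adapts the textbook coupling for random transpositions [Levin and Peres 2017]. Appendix B.3 combines rejection sampling with limited independence, in the spirit of Indyk [2001].

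## 9 Conclusion

The large atomic draws in 𝔼pRHL are essential to the bounds it proves. Replacing them with small dice either weakens those bounds or requires exponentially more random bits, whatever implementation is chosen.

Three questions remain. The cost of supporting all permutations of $n$ points with coins, at constant error, lies between $\Omega(n)$ and $O(n^2\log n)$, and we do not know its exponent. The unbounded loss in Theorem 6.2 uses inputs of length about $k$; a function with short inputs and an unbounded loss for all polynomial-time programs would be stronger. Finally, a distance other than Hamming distance might allow cheap Glauber steps below $3\Delta$ colors on all graphs.

## References

- A. Aguirre, G. Barthe, J. Hsu, B. L. Kaminski, J.-P. Katoen, C. Matheja. 2021. A pre-expectation calculus for probabilistic sensitivity. *POPL*.
- M. Avanzini, G. Barthe, D. Davoli, B. Grégoire. 2025. A quantitative probabilistic relational Hoare logic. *POPL*.
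- G. Barthe, T. Espitau, B. Grégoire, J. Hsu, P.-Y. Strub. 2018. Proving expected sensitivity of probabilistic programs. *POPL*. arXiv:1708.02537.
- M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, M. Sudan. 2020. Optimality of correlated sampling strategies. *Theory of Computing* 16(12). arXiv:1612.01041.
- S. Ben Daniel. 2026. The complexity of causal distance between randomized computations. arXiv:2612.12708.
- A. Broder. 1997. On the resemblance and containment of documents. *Compression and Complexity of Sequences*.
- D. Bryant, A. McKenzie, M. Steel. 2003. The size of a maximum agreement subtree for random binary trees. *Bioconsensus*.
- R. Bubley, M. Dyer. 1997. Path coupling: a technique for proving rapid mixing in Markov chains. *FOCS*.
- M. Charikar. 2002. Similarity estimation techniques from rounding algorithms. *STOC*.
- K. Frankston, J. Kahn, B. Narayanan, J. Park. 2021. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics* 194.
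- T. Holenstein. 2007. Parallel repetition: simplifications and the no-signaling case. *STOC*.
- P. Indyk. 2001. A small approximately min-wise independent family of hash functions. *Journal of Algorithms* 38.
- M. Jerrum. 1995. A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. *Random Structures & Algorithms* 7.
- S. Khot, A. Naor. 2006. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen* 334.
- J. Kleinberg, É. Tardos. 2002. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM* 49.
- D. Knuth, A. Yao. 1976. The complexity of nonuniform random number generation. *Algorithms and Complexity*.
- V. S. A. Kumar, H. Ramesh. 2001. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures & Algorithms* 18.
- D. Levin, Y. Peres. 2017. *Markov Chains and Mixing Times*, 2nd ed. AMS.
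- G. Pflug, A. Pichler. 2012. A distance for multistage stochastic optimization models. *SIAM Journal on Optimization* 22.
- X. Sun, P. Kulicki, S. Jiang. 2027. Relative completeness of probabilistic relational Hoare logic. arXiv:2612.42863.
- A. Vershik. 2017. The theory of filtrations of subalgebras, standardness, and independence. *Russian Mathematical Surveys* 72.

## A Stepwise Soundness

*Proof of Proposition 3.4.* Label the leaves of execution trees by final memories. We show by induction on the derivation that both trees are samplers and have a stepwise witness.

**Assignments and samplings.** Assignments need no move. [Rand] on two dice is one joint move, and one-sided samplings use one-sided moves. Every coupling of two Bernoulli distributions is a mixture of the two extreme couplings. These arise by giving the two comparisons equal digits or complementary digits, with the side that finishes first waiting.

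**[Conseq], [Frame-D], [Struct].** The first two rules keep the witness of their premise. The program equivalences used by [Struct] do not change the execution tree.

**[Case], [Cond].** The input memories select a premise, and we use its strategy. One-sided conditionals are handled in the same way.

**[Seq], [While].** Play the first strategy, then the strategy for the pair of memories reached. The distance bounds compose because the transformers are affine and non-decreasing. [While] repeats this construction finitely often.

**[SeqCase].** Use the same concatenation, choosing one applicable case $I$ for each intermediate pair. Let $D$ be the intermediate distance and $\delta$ the bound on $\mathbb E[D]$. Let $p_i$ be the case probabilities used by the rule, so that $p_i\ge\Pr[I=i]$. We need
$$\mathbb E[f_I(D)]\le\sum_ip_if_i(\delta).$$
If the intermediate distance is unmodified, then $D$ is a constant at most $\delta$, and the inequality is immediate. If $f_i(z)=\alpha z+\beta_i$, the left side is at most $\alpha\delta+\sum_ip_i\beta_i$. This suffices because $\sum_ip_i\ge1$.

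**[Trans].** Glue the witnesses along the path of inputs using Proposition 3.3, conditioning on intermediate leaves. The triangle inequality and linearity of the transformer give the distance bound. Transitivity of the post-condition gives the support condition. ∎

## B Details for the Samplers

### B.1 A sampler with one die (Theorem 4.3)

Choose a power of two $s$ with $n/8<Ks^2\le n/2$. Partition $[n]$ into blocks, each consisting of $K$ cells of size $s$. The sampler chooses a block with coins, a cell with one die, and an element of the cell with coins. Its cost is $\log n$.

Let both runs choose the same block. Each $x$ such that $x$ and $\pi(x)$ both lie in this block gives an edge from the left cell of $x$ to the right cell of $\pi(x)$. The expected number of edges is $E=(Ks)^2/n$. The expected number of pairs of edges sharing an endpoint is at most
$$2K\binom s2\Big(\frac{Ks}n\Big)^2\le\frac E2.$$
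Deleting one edge from each such pair leaves a matching of expected size at least $E/2$.

Extend this matching to a bijection of the cells, and use it to couple the dice. Along a matched edge, offset the remaining bits by a fixed exclusive-or that sends $x$ to $\pi(x)$. The expected success probability is at least
$$\frac{E}{2Ks}=\frac{Ks}{2n}\ge\frac16\sqrt{K/n}.\qquad∎$$

### B.2 A shuffling sampler (Proposition 4.5)

Start with the cards $0,\dots,n-1$ in order, and let $L=2^{\lceil\log n\rceil}$. In each round, draw $i,i'\in[L]$ and flip a coin. If the coin shows heads and both positions exist, exchange their cards.

After $\lceil L^2\ln(1/\beta)\rceil$ rounds, choose a uniform position by rejection sampling and output its card. The output is exactly uniform, and the cost is as claimed.

Call a position *matched* if its right card is the image under $\pi$ of its left card. Initially $j$ positions are unmatched. Give both runs the same $i,i'$. Use opposite coins if $i\ne i'$ and the right card at $i'$ is the image of the left card at $i$. Use equal coins otherwise.

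Equal coins preserve the number $D$ of unmatched positions. Exactly $D$ ordered pairs $(i,i')$ call for opposite coins, and each of these reduces $D$ by at least one. So every round multiplies $\mathbb E[D]$ by at most $1-L^{-2}$, and finally $\mathbb E[D]\le\beta j$. Reading the same position in both runs gives error at most $\beta j/n$. ∎

### B.3 A multinomial sampler (Theorem 6.1)

All norms below are $\ell_1$ norms. Put $\gamma=\varepsilon/12$.

*One round.* A round with target distribution $p$ uses independent uniform $\xi,\zeta\in[0,1)$. The numbers $t_i=(\xi+i\zeta)\bmod1$, for $i\in[m]$, are uniform and pairwise independent. Let $C_p=\{i:t_i<\gamma p_i\}$. If $C_p=\{i\}$, return outcome $i$.

This happens with probability $\gamma p_i-h_i(p)$, where
$$h_i(p)=\Pr[i\in C_p,\ |C_p|\ge2]\le\gamma^2p_i.$$
The mass still to be output is the vector $F(p)=(1-\gamma)p+h(p)$. If the round produces no output, start a new round with target $\widehat p=F(p)/\|F(p)\|$.

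The continuation probability is $\|F(p)\|\le1-\gamma+\gamma^2$. So the sampler stops after $O(1/\gamma)$ rounds on average, and its output law is exactly $p$.

*Cost.* Reveal the digits of $\xi$ and $\zeta$ alternately until $C_p$ is determined. After $j$ digits of each, every $t_i$ is known to within $m2^{-j}$ on the circle. Hence $C_p$ is still undetermined with probability at most $4m^22^{-j}$, and a round costs $O(\log m)$ flips on average.

*Dependence on the target.* Extend $h$ to non-negative vectors of sum at most $1$, and raise one coordinate $p_i$ by $\delta$. The vector $(\mathbb 1[j\in C_p,\,|C_p|\ge2])_j$ changes only if $i$ enters $C_p$ while another index is present. By pairwise independence this has probability at most $\gamma^2\delta$, and the change has norm at most $2$.

Raising coordinates from the pointwise minimum of $p$ and $p'$ therefore gives $\|h(p)-h(p')\|\le2\gamma^2\|p-p'\|$. For probability vectors $p,p'$, it follows that
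$$\|F(p)\|\,\|\widehat p-\widehat{p'}\|\le\|F(p)-F(p')\|+\big|\|F(p)\|-\|F(p')\|\big|\le(1-\gamma+4\gamma^2)\|p-p'\|.\tag{8}$$

*The coupling.* Give both runs the same digits in each round, letting a run wait when it finishes the round first. The outputs can differ only if the sets $C$ differ in some round reached by both runs. In a round with targets $p,p'$, the sets differ with probability at most $\gamma\|p-p'\|$.

The successive targets of each run are deterministic. By (8), their distance in round $j$, multiplied by the probability that the left run reaches that round, is at most $(1-\gamma+4\gamma^2)^j\|p-p'\|$. Therefore
$$\Pr[X\ne X']\le\gamma\|p-p'\|\sum_{j\ge0}(1-\gamma+4\gamma^2)^j=\frac{\|p-p'\|}{1-4\gamma}.$$
Distinct outputs are at distance $2$, and $2/(1-4\gamma)\le2+\varepsilon$. ∎
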